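# Deterministic Dimension Reduction and Nearest Neighbor Search in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A text document is a vector with one coordinate per dictionary word, and nearly all of these coordinates are zero. Fast random projections make poor use of this. Fourier-based methods touch all $d$ coordinates, and sparse matrices spend about $\log n$ operations per nonzero to serve a database of $n$ points.

We show that preprocessing the database removes both costs, and the randomness too. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm builds a structure that finds a $(1+\varepsilon)$-approximate Euclidean nearest neighbor of any query with $s$ nonzeros in worst-case time $O(s+\log n)$. Within the same time, it maps the query to $O(\log n)$ dimensions while preserving its distance to every database point up to a factor $1\pm\varepsilon$. The database may be dense and its spread is unrestricted. The map is nonlinear, the storage is $(nd)^{O(\varepsilon^{-4})}$, and the model is a real RAM with a restricted floor function.

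## 1. INTRODUCTION

Dimension reduction replaces a long vector by a short one with nearly the same geometry. In a search system this must be done afresh for each query, and it can cost more than the search itself. Ailon and Chazelle [2, 3] designed the Fast Johnson–Lindenstrauss Transform (FJLT) to remove this bottleneck. It turned the time for an approximate nearest neighbor query from a product into a sum, with one term for the dimension and one for the database.

Their motivating example was text, where the dimension is a poor measure of size. A document of a hundred words may live in a space of a million dimensions, and the first step of FJLT makes it dense. One would like to pay a constant per word actually present, plus the price of a binary search. We show that this is possible, with no probability of error.

We work on a real RAM with arithmetic, square roots, comparisons and indirect addressing. The floor function is applied only to numbers whose magnitude is polynomial in the storage bound. A query is a list of its nonzero coordinates, as (index, value) pairs in any order. A *$c$-ANN* of $q$ in $P$ is a point $p\in P$ with $\|q-p\|\le c\cdot\operatorname{dist}(q,P)$. Unmarked norms are Euclidean, and logarithms are binary.

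**Theorem 1.** *Let $P\subset\mathbb R^d$ have at most $n$ points, and let $(\log n)^{-1/3}\le\varepsilon\le1/2$. After deterministic preprocessing in time and space $(nd)^{O(\varepsilon^{-4})}$, a $(1+\varepsilon)$-ANN of any $q\in\mathbb R^d$ with $s$ nonzeros can be found deterministically in time $O(s+\log n)$.*

*Within the same time, one obtains constant-time access to estimates $\Delta_p=(1\pm\varepsilon)\|q-p\|$ for all $p\in P$, and a pointer to an array listing $P$ in order of $\Delta_p$.*

**Theorem 2.** *Under the same assumptions and preprocessing bound, one can construct a map $f:\mathbb R^d\to\mathbb R^k$, with $k=O(\varepsilon^{-2}\log n)$, such that*
$$\|f(q)-f(p)\|=(1\pm\varepsilon)\|q-p\|\qquad\text{for all }q\in\mathbb R^d,\ p\in P.$$
*If $q$ has $s$ nonzeros, then $f(q)$ is computed deterministically in time $O(s+k)$.*

All implied constants are absolute. Since $n$ is only an upper bound on $|P|$, every fixed $\varepsilon$ is covered.

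The time in Theorem 2 is linear in the size of the input and output. The time in Theorem 1 is optimal whenever $\log n\le s\le\min(d,n-1)$. To see this, take $P=\{0,e_1,\dots,e_s\}$ and a query whose first $s$ coordinates are tiny. Changing any unread value to $1$ would change the answer.

### 1.1. A short history of fast queries

Indyk and Motwani [10] and Kushilevitz, Ostrovsky and Rabani [14] obtained $(1+\varepsilon)$-ANN structures with polynomial storage and query time polynomial in $d$ and $\log n$. FJLT lowered the query time to $O(d\log d+\varepsilon^{-3}\log^2n)$, with storage $n^{O(\varepsilon^{-2})}$. Later fast transforms, such as that of Jain et al. [11], still touch every coordinate.

Sparse matrices, introduced by Achlioptas [1], do better on sparse input. Those of Kane and Nelson [12] map a vector in time $O(s\varepsilon^{-1}\log n)$. Nelson and Nguyễn [17] showed that their column sparsity is optimal up to a factor $O(\log(1/\varepsilon))$. Thus the product $s\log n$ cannot be avoided by thinning the matrix further.

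All these methods are randomized. The deterministic benchmark is Indyk's structure for Hamming space [9] (see the survey [4]). It solves the fixed-radius problem with approximation $3+\varepsilon$, query time $d\varepsilon^{-O(1)}$ and storage $dn^{\varepsilon^{-O(1)}}$. Krauthgamer, Petruschka and Petruschka [13] recently obtained much smaller storage, with approximation $O(\log\log n)$.

Maps with the guarantee of Theorem 2 are called *terminal embeddings* [7]. Narayanan and Nelson [16], following Mahabadi et al. [15], proved that they exist in dimension $O(\varepsilon^{-2}\log n)$. Cherapanamjeri and Nelson [6] gave a randomized evaluation algorithm. Up to subpolynomial factors, it uses linear storage and time $n^{1-\Theta(\varepsilon^2)}+d$, and it is faster with more storage.

We know of no published structure, even a randomized one, with polynomial storage and the query time of Theorem 1. The price is a storage exponent of $\varepsilon^{-4}$, against $\varepsilon^{-2}$ for FJLT.

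### 1.2. The fingerprint-and-merge technique

A fixed linear map to a lower dimension has a kernel, so our reduction must be nonlinear. As in Indyk's construction, every pseudorandom object we use has to behave well only on the database. It can therefore be found deterministically.

We first truncate the database vectors and partition the coordinates into blocks, so that each vector has logarithmically many nonzeros per block. The query may be distributed among the blocks in any way.

Even one block of the query is too long to serve as a table address, because each index takes $\log d$ bits. We replace indices by fingerprints *whose length grows with the square of the value*. The total length is then governed by the squared norm. So is the damage caused by collisions within the database, simultaneously for all values the query might have.

It remains to combine the blocks. Merging them in pairs would accumulate error at every level. Instead we apply a Walsh–Hadamard transform across the blocks. Where FJLT samples the result, we keep all of it. Each output is a sketch in its own coordinate system. We move these sketches into a common system by table lookup and average them.

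## 2. THE DETAILS OF THE REDUCTION

### 2.1. Setting up

Assume $|P|\ge2$. We round $\max(s,\log n)$ up to a power of two, call the result $s$, and build one structure for each possible value. Put
$$\ell=\lceil\log(ns)\rceil=O(s),\qquad \kappa=\ell/\varepsilon^4 .$$
We prove error bounds of the form $O(\varepsilon)$ and rescale $\varepsilon$ at the end. So we may assume that $1/\varepsilon$ is an integer larger than any required constant, and that $1/\varepsilon=O(\ell^{1/3})$.

A *table* is an array built during preprocessing in time and space $d^{O(1)}2^{O(\kappa)}$. A lookup takes constant time. Both theorems follow from the next statement.

**The Label Lemma.** *One can tabulate $2^{O(\kappa)}$ labels $c$, each with a point $p_c\in P$ and a function $\varphi_c:P-P\to\mathbb R$, with the following property. For any $q$ with at most $s$ nonzeros, a label $c$ and the number $\rho=\|q-p_c\|$ can be computed in time $O(s)$ so that:*

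1. *$p_c$ is an $O(1)$-ANN of $q$;*
2. *$|\langle q-p_c,w\rangle-\rho\,\varphi_c(w)|=O(\varepsilon)\rho\|w\|$ for all $w\in P-P$.*

In what follows, $W$ denotes a set of at most $n^2$ vectors, known during preprocessing, in dimension at most $d+1$.

### 2.2. Moving between sketches

We begin with a derandomized Johnson–Lindenstrauss lemma, in the manner of Engebretsen, Indyk and O'Donnell [8].

**Lemma 1.** *Let $v_1,\dots,v_M\in\mathbb R^D$ and $\delta_i\in(0,1]$ satisfy $\sum_i2e^{-m\delta_i^2/48}<1$. In time polynomial in $M,D,m$ one can find an $m\times D$ matrix $R$ with $\|Rv_i\|^2=(1\pm\delta_i)\|v_i\|^2$ for all $i$.*

*Proof.* We use entries $\pm m^{-1/2}$, so $\|R\|\le\sqrt D$. Normalize the nonzero $v_i$ and round their coordinates to multiples of $1/(100mD)$. The hypothesis forces $\delta_i\ge m^{-1/2}$, so it suffices to achieve tolerance $\delta_i/2$ on the rounded vectors.

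For independent random signs, the $i$th requirement fails with probability at most $2e^{-m\delta_i^2/48}$ [1]. The partial row sums, and the sum of squares of the completed rows, take polynomially many values. Dynamic programming therefore gives the exact failure probabilities conditioned on any partial choice of signs. Fix the signs one at a time, keeping the sum of these probabilities below $1$. ∎

Let $U(W)=\{\pm w/\|w\|:0\ne w\in W\}$. Call a linear map $\Phi$ *faithful* for $W$ if
$$\tfrac12\|v\|\le\|\Phi v\|\le2\|v\|$$
whenever $v$ is a sum of at most $64/\varepsilon^2$ elements of $U(W)$, with repetitions allowed. The identity is faithful.

The next lemma is a variant of the extension step in [15, 16], proved by the perceptron argument [18].

**Lemma 2.** *Let $\Phi$ and $\Lambda$ be faithful for $W$. For any $y$ in the target space of $\Phi$, one can compute in polynomial time a vector $y'$ such that $\|y'\|\le8\|y\|$ and*
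$$|\langle y',\Lambda w\rangle-\langle y,\Phi w\rangle|\le\varepsilon\|y\|\|w\|\qquad(w\in W).$$

We call $y'$ the *transfer* of $y$ from $\Phi$ to $\Lambda$.

*Proof.* Assume $\|y\|=1$ and start with $a=0$. While some $u\in U(W)$ has $\langle y,\Phi u\rangle-\langle\Lambda a,\Lambda u\rangle>\varepsilon$, add $\varepsilon u/4$ to $a$. Each step raises
$$g(a)=\langle y,\Phi a\rangle-\tfrac12\|\Lambda a\|^2$$
by more than $\varepsilon^2/4-\varepsilon^2/8=\varepsilon^2/8$. After at most $64/\varepsilon^2$ steps, faithfulness still gives
$$g(a)\le4\|\Lambda a\|-\tfrac12\|\Lambda a\|^2\le8 .$$
Hence the process stops in fewer than $64/\varepsilon^2$ steps. At that point $g(a)\ge0$, so $\|\Lambda a\|\le8$. Take $y'=\Lambda a$. ∎

### 2.3. Merging blocks

An *alphabet* is a precomputed list of $2^{O(\kappa)}$ unit vectors. A *symbol* is a real multiple of a listed vector, stored as a pointer and a scalar. A *code* of $x$ for $W$ is a symbol $\hat x$ such that
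$$\|\hat x\|=O(\|x\|),\qquad|\langle x-\hat x,w\rangle|=O(\varepsilon)\|x\|\|w\|\quad(w\in W).\tag{1}$$

Fix a partition of the coordinates into $B\le2^{O(\ell)}$ blocks. Write $x_b$ for the restriction of $x$ to block $b$, and define $W_b$ and $P_b$ likewise. If each $\hat x_b$ is a code of $x_b$ for $W_b$, then $\sum_b\hat x_b$ satisfies (1) by Cauchy–Schwarz. A code of this sum is therefore a code of $x$. We nest this observation only a constant number of times.

**Lemma 3.** *Given a symbol $x_b$ on each block $b$, from prescribed alphabets, one can compute a code of $x=\sum_bx_b$ for $W$ in time $O(B\log^2\ell)$.*

*Proof.* We first achieve time $O(B\log^2(B\ell))$. Add empty blocks until $B$ is a power of two. Let $(H_{jb})$ be the $B\times B$ Walsh–Hadamard matrix with entries $\pm1$ and first row all ones.

Lemma 1, applied to $2^{O(\ell/\varepsilon^2)}$ vectors, gives a matrix $R$ with $m=O(\ell/\varepsilon^2)$ rows and two properties. It is faithful for every $W_b$, and every map
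$$\Phi_jv=R\sum_bH_{jb}v_b$$
is faithful for $W$. Note that $\Phi_1=R$.

Scale so that $\|x\|=1$, the case $x=0$ being trivial. Put $\delta=\varepsilon/(mB)$. We compute with vectors in $\delta\mathbb Z^m$.

To *compress* a nonzero such vector $z$, find the power of two $\lambda$ with $\lambda/2<\|z\|\le\lambda$. Round the coordinates of $z$ toward zero to multiples of $\varepsilon\lambda/\sqrt m$. This moves $z$ by at most $2\varepsilon\|z\|$. The resulting integers have absolute values summing to at most $m/\varepsilon$, so in unary they occupy $O(\kappa)$ bits. A compressed vector can thus index a table.

The algorithm has four steps.

1. For each $b$, round the scalar of $x_b$ to a multiple of $\delta$. Look up the transfer of this symbol from the identity to $R$, for $W_b$, rounded to $\delta\mathbb Z^m$. Call it $y_b$.
2. Compute all the sums $z_j=\sum_bH_{jb}y_b$ by the fast Walsh–Hadamard transform.
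3. Compress each $z_j$. Look up its transfer from $\Phi_j$ to $R$, for $W$, rounded to $\delta\mathbb Z^m$. Call it $u_j$.
4. Compress $\sum_ju_j$. Look up its transfer from $R$ to the identity, for $W$, and divide by $B$.

*Error.* Step 1 and Cauchy–Schwarz give $\sum_b\|y_b\|^2=O(1)$ and
$$\sum_b\langle y_b,Rw_b\rangle=\langle x,w\rangle\pm O(\varepsilon)\|w\|.$$
The orthogonality of $H$ gives
$$\frac1B\sum_j\langle z_j,\Phi_jw\rangle=\sum_b\langle y_b,Rw_b\rangle,\qquad\frac1B\sum_j\|z_j\|^2=\sum_b\|y_b\|^2 .$$
In particular, the average of the $\|z_j\|$ is $O(1)$. In Step 3 we have $\|u_j\|=O(\|z_j\|+1)$ and
$$\langle u_j,Rw\rangle=\langle z_j,\Phi_jw\rangle\pm O(\varepsilon)(\|z_j\|+1)\|w\|.$$
So the average $\bar u$ of the $u_j$ has norm $O(1)$, and $\langle\bar u,Rw\rangle=\langle x,w\rangle\pm O(\varepsilon)\|w\|$. Step 4 turns it into a code.

*Time.* Every coordinate is $\delta$ times an integer of $\beta=O(\log(B\ell))=O(\ell)$ bits. Store a vector in at most $\beta$ chunks of $\lceil m/\beta\rceil$ coordinates. A chunk has $O(\kappa)$ bits, so we can tabulate operations on chunks, as in the Four Russians method [5]. We tabulate sums, differences, squared norms and, for each $\lambda$, unary encodings. Adding or compressing a vector then takes $O(\beta)$ time, and the total is $O(B\log^2(B\ell))$.

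This proves the lemma when $B\le\ell^2$. Otherwise, first merge groups of at most $\ell^2$ blocks, in total time $O(B\log^2\ell)$. Then merge the $O(B/\ell^2)$ resulting symbols, which takes $O(B)$ time. ∎

Nearest neighbors can be merged as well. A *hybrid* is a vector $z$ with $z_b\in P_b$ for every $b$. It is specified by $B$ pointers into $P$.

Suppose each $z_b$ is a $c$-ANN of $q_b$ in $P_b$. Then $\|q-z\|\le c\operatorname{dist}(q,P)$, and the triangle inequality shows that
$$\text{a }c'\text{-ANN of }z\text{ is a }(c+c'(c+1))\text{-ANN of }q.\tag{2}$$

**Lemma 4.** *For any set $P$ of at most $n$ points, an $O(1)$-ANN of a hybrid $z$ can be found in time $O(B\ell)$.*

*Proof.* Put a balanced binary tree over the blocks. At each node, tabulate an exact nearest neighbor for each of the $n^2$ hybrids of its two children. By (2), each level turns a factor $c$ into $2c+1$. So $O(B)$ lookups produce a $4B$-ANN $p_0$ of $z$.

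To improve it, let $\rho=\|z-p_0\|$ and $r=\operatorname{dist}(z,P)$. The blocks of $z-p_0$ are symbols from alphabets of size at most $n^2$. Lemma 3 gives a code $\hat x$ of $z-p_0$ for $P-P$. Since $\varepsilon$ is small, its error is at most $\rho\|w\|/40$. Let $p_1$ minimize
$$Q(p)=\|p-p_0\|^2-2\langle\hat x,p-p_0\rangle .$$
Once $p_0$ and the pointer of $\hat x$ are fixed, each $Q(p)$ is an affine function of the scalar of $\hat x$. We therefore find $p_1$ by binary search in a tabulated lower envelope.

For all $p$ we have $\rho^2+Q(p)=\|z-p\|^2\pm\rho\|p-p_0\|/20$. The inequality $Q(p_1)\le Q(p_0)=0$ forces $\|p_1-p_0\|\le3\rho$, and the true nearest neighbor lies within $2\rho$ of $p_0$. Hence
$$\|z-p_1\|^2\le r^2+\rho^2/4 .$$
After $\lceil\log4B\rceil$ repetitions we have a $2$-ANN. The time is $O(\log(2B)\,(B\log^2\ell+\ell))$.

This is $O(B\ell)$ when $B\le\ell^2$. Otherwise, first solve groups of at most $\ell^2$ blocks. Then solve the resulting hybrid of $O(B/\ell^2)$ blocks, which takes $O(B+\ell^2)$ time, and apply (2). ∎

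### 2.4. Inside a block

Let $t$ be a power of two with $\ell\le t=O(\ell)$. We give each coordinate $i$ a fingerprint $h(i)$ of $\log t+41t$ bits.

A *token* consists of a nonzero integer $a$ and a string of $\log t+\min(a^2,41t)$ bits. Its *weight* is $a^2$. For an integer vector $v$, each nonzero coordinate $i$ defines a token, made of $v_i$ and the appropriate prefix of $h(i)$. The multiset of these tokens is the *signature* $\operatorname{sig}(v)$.

Signatures are short:
$$\text{there are }2^{O(t+E)}\text{ multisets of tokens of total weight at most }E.\tag{3}$$
Indeed, list the tokens in order of their first $\log t$ bits, and record those bits by placing $t$ separators in the list. The rest of a token with value $a$ takes $O(a^2)$ bits. This encoding also enumerates the multisets in time $2^{O(t+E)}$.

Given $v$ and a set $G$ of coordinates, call $i\in G$ *ambiguous in $G$* if $v_i\neq0$ and the string of its token is a prefix of $h(i')$ for some other $i'\in G$.

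**Lemma 5.** *Let $\mathcal F$ be a family of at most $n^2$ sets, each with at most $t$ coordinates. One can tabulate $h$ so that, for all $F,F'\in\mathcal F$ and every integer vector $v$,*
$$\sum_{i\text{ ambiguous in }F\cup F'}v_i^2\le40t .$$

*Proof.* There are at most $n^4\le2^{4t}$ sets $G=F\cup F'$. For $i\in G$, take the length of the longest prefix that $h(i)$ shares with the fingerprint of another member of $G$. Let $\lambda_G(i)$ be its excess over $\log t$, or zero if there is no excess. Put $X_G=\sum_{i\in G}\lambda_G(i)$.

We assign fingerprints one at a time, computing these quantities over the coordinates assigned so far. Suppose $i\in G$ receives a random fingerprint, and let $\mu=\lambda_G(i)$. Then $\Pr[\mu\ge j]\le2^{1-j}$ for $j\ge1$, so $\mathbb E\,2^{\mu/2}<8$.

At most one earlier value of $\lambda_G$ increases. For if two earlier fingerprints share $j\le j'$ leading bits with $h(i)$, they already share $j$ bits with each other. The value that increases becomes at most $\mu$. Thus $X_G$ grows by at most $2\mu$.

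It follows that some choice of $h(i)$ does not increase
$$\sum_G2^{X_G/4}\;8^{\,\#\{\text{unassigned members of }G\}},$$
and we find it by trying all $2^{O(t)}$ strings. At the end, $X_G\le4(4t+6t)=40t$ for every $G$.

An ambiguous $i$ has $\min(v_i^2,41t)\le\lambda_G(i)\le40t$. Hence $v_i^2\le\lambda_G(i)$, and summing gives the claim. ∎

Write $[x]$ for $x$ with every coordinate rounded toward zero.

**Lemma 6.** *Suppose each vector of $W$ has at most $t$ nonzeros. A code for $W$ of any vector $x$ with $s'$ nonzeros can be computed in time $O(s'+1)$.*

*Proof.* Apply Lemma 5 to the supports of the vectors in $W$. Assume $x\ne0$, scale so that $\|x\|^2=E=t/\varepsilon^4$, and let $v=[x]$. For $w\in W$,
$$|\langle x-v,w\rangle|\le\sqrt t\,\|w\|=\varepsilon^2\|x\|\|w\|.$$
The signature $Z=\operatorname{sig}(v)$ has weight at most $E=O(\kappa)$. By (3), we can tabulate the insertion of a token into any such multiset. So we identify $Z$ with one lookup per nonzero.

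Say that a support $F$ *covers* a token if the token's string is a prefix of $h(i')$ for some $i'\in F$. For every possible $Z$, we run the following procedure during preprocessing. As long as some support covers previously uncovered tokens of total weight more than $\varepsilon^2E$, select it. This selects supports $F_1,\dots,F_L$ with $L\le\varepsilon^{-2}$. Let $C$ be their union.

Our code is the restriction $v_C$ of $v$ to $C$. It is an integer vector on at most $t/\varepsilon^2$ coordinates, with $\ell_1$ norm at most $E$. So there are $2^{O(\kappa)}$ possibilities for each $Z$. A second pass identifies $v_C$, again with one lookup per nonzero. This pass tests membership in $C$ using the true indices.

Let $w\in W$ have support $F$, and consider the tokens of the coordinates in $F\setminus C$. All of them are covered by $F$. Those covered by no $F_j$ therefore weigh at most $\varepsilon^2E$ in total. If the token of $i\in F\setminus C$ is covered by $F_j$, then $i$ is ambiguous in $F\cup F_j$. By Lemma 5,
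$$\sum_{i\in F\setminus C}v_i^2\le\varepsilon^2E+40tL\le41\varepsilon^2E .$$
Thus $|\langle v-v_C,w\rangle|\le7\varepsilon\|x\|\|w\|$. Also $\|v_C\|\le\|x\|$. ∎

Finding a neighbor is harder, because we do not know the scale at which to round. We let an automaton discover that scale as it reads.

**Lemma 7.** *Suppose $P$ has at most $n$ points, each with at most $t/2$ nonzeros. A $35$-ANN of any $q$ with $s'\le s$ nonzeros can be found in time $O(s'+\ell)$.*

*Proof.* Let $p^*$ be a nearest neighbor, at distance $r$.

*A crude answer.* As in [2], we begin by projecting onto a line. Put $N=n^2$ and $M=2tN$. For each nonzero $w\in P-P$, let $a$ be an integer vector nearest to $Mw/\|w\|_\infty$. One coordinate of $a$ equals $\pm M$. Hence, for uniform $u\in\{1,\dots,N\}^d$,
$$\Pr\bigl[\,|\langle u,a\rangle|<M/2\,\bigr]\le1/N .$$
There are fewer than $N$ such events. Their conditional probabilities can be computed by dynamic programming, as in Lemma 1, so we can find a $u$ that avoids them all. Rounding changed the inner product by at most $tN/2=M/4$. Therefore
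$$|\langle u,w\rangle|\ge\|w\|_\infty/4\ge\|w\|/(4\sqrt t)\qquad(w\in P-P).$$

Find by binary search a point $p_0$ minimizing $|\langle u,q-p_0\rangle|$. Then
$$|\langle u,p_0-p^*\rangle|\le2|\langle u,q-p^*\rangle|\le2N\sqrt{s+t}\;r .$$
So $\rho=\|q-p_0\|$ is at most $\Gamma r$, for a known $\Gamma=2^{O(\ell)}$.

If $\rho=0$, return $p_0$. Otherwise use a second binary search to look for a distance $\sigma=\|p-p_0\|$ in $[\rho/2,2\rho]$. If there is none, $p_0$ is a $2$-ANN.

If there is one, move the origin to $p_0$ and take $\sigma/(2\Gamma\sqrt t)$ as the unit of length. We prepare separate tables for each of the at most $n^2$ pairs $(p_0,\sigma)$. In the new coordinates, $0\in P$, every point of $P$ has at most $t$ nonzeros, and
$$\sqrt t\le r\le\|q\|\le4\Gamma\sqrt t .$$
Apply Lemma 5 to the supports of the translated points.

*Nearness.* Say that a multiset $Z$ of tokens is *near $p$ at level $e$* if $Z=\operatorname{sig}(v)\uplus Z'$, where:

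- $v$ is an integer vector supported within the support of $p$, with $\|v-2^{-e}p\|\le2\sqrt t$;
- $Z'$ is any multiset of tokens of total weight at most $t$.

To *halve* a multiset, replace each value $a$ by $[a/2]$, shorten its string accordingly, and delete tokens whose value becomes zero. Let $Z_e=\operatorname{sig}([2^{-e}q])$. Halving turns $Z_e$ into $Z_{e+1}$. We need three facts.

(a) Let $e^*$ be the least $e\ge0$ with $2^e\sqrt t\ge r$. Then $e^*=O(\ell)$ and $2^{e^*}\sqrt t\le2r$. Splitting $[2^{-e^*}q]$ along the support of $p^*$ shows that $Z_{e^*}$ is near $p^*$ at level $e^*$.

(b) If $Z$ is near $p$ at level $e$, its half is near $p$ at level $e+1$. Indeed, $\|[v/2]-2^{-e-1}p\|\le\sqrt t+\sqrt t/2$, and the weight of $Z'$ does not increase.

(c) If $Z$ is near both $p$ and $p'$ at level $e$, then $\|p-p'\|\le17\cdot2^e\sqrt t$. To see this, write $Z=\operatorname{sig}(v)\uplus Z'=\operatorname{sig}(v')\uplus Z''$ and match equal tokens on the two sides. A coordinate matched to itself cancels in $v-v'$. Any other nonzero coordinate of $v$ is either matched into $Z''$ or ambiguous in the union of the supports of $p$ and $p'$. These coordinates weigh at most $t+40t$ in total, and the same holds for $v'$. So $\|v-v'\|\le2\sqrt{41t}$, and $2\sqrt{41}+4<17$.

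Let $e_0\le e^*$ be the least level $e\ge 0$ at which $Z_e$ is near some point $p$. By (a)–(c), $\|p-p^*\|\le34r$. It remains to find $e_0$ and $p$ quickly.

*The automaton.* A *state* is a pair $(e,Z)$, where $0\le e\le\lceil\log4\Gamma\rceil$ and $Z$ is contained in a multiset that is near some point at level $e$. For each $p$ and $e$ there are $2^{O(t)}$ choices of $v$, since $\|v-[2^{-e}p]\|_1\le3t$. There are $2^{O(t)}$ choices of $Z'$ by (3). The resulting multiset has at most $2t$ tokens, and so at most $2^{2t}$ submultisets. We can therefore enumerate all $2^{O(\ell)}$ states.

Start at $(0,\emptyset)$ and read the pairs $(i,[q_i])$. On each one, insert its level-$e$ token, if it has one. Then halve and increment $e$ until the pair is a state again. The whole transition is a single lookup.

At all times, $Z$ is the level-$e$ signature of the entries read so far. Every submultiset of $Z_{e_0}$ gives a state at level $e_0$, so $e$ never exceeds $e_0$. After the last entry, one more lookup halves until the multiset is near some point, and returns such a point. This happens exactly at level $e_0$.

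The cost is two binary searches and $O(s'+t)$ further operations. ∎

### 2.5. Showing that the reduction works

One more deterministic choice is needed.

**Lemma 8.** *Given at most $n^2$ sets of at most $T\le2^{O(\ell)}$ coordinates each, one can tabulate a partition into $B=\lceil T/\ell\rceil$ blocks such that every set has $O(\ell)$ members in every block.*

*Proof.* Place the coordinates one at a time, and consider
$$\sum_{F,b}2^{\#\{\text{members of }F\text{ placed in }b\}}\,(1+1/B)^{\#\{\text{unplaced members of }F\}} .$$
A random placement preserves this sum in expectation, so some placement does not increase it. Its initial value is at most $n^2Be^{T/B}=2^{O(\ell)}$. ∎

*Proof of the Label Lemma.* Write $x^{(j)}$ for the restriction of $x$ to its $j$ largest coordinates in absolute value. Since $p^{(s)}$ is a best approximation to $p$ with $s$ nonzeros,
$$\|p-p^{(s)}\|\le\|q-p\|,\qquad\|q-p^{(s)}\|\le2\|q-p\|.\tag{4}$$

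*Part 1.* Replace each $p$ by $\tilde p=(p^{(s)},\|p-p^{(s)}\|)\in\mathbb R^{d+1}$, and replace $q$ by $\tilde q=(q,0)$. By (4) and the triangle inequality,
$$\|q-p\|/\sqrt2\le\|\tilde q-\tilde p\|\le\sqrt5\,\|q-p\|.$$
Apply Lemma 8 to the supports of the $\tilde p$, with $T=s+1$. Run Lemma 7 in every block, and then run Lemma 4 on the resulting hybrid. By (2), this gives an $O(1)$-ANN $p_0$ of $q$.

*Part 2.* Compute $\rho^2=\|q\|^2-2\langle q,p_0\rangle+\|p_0\|^2$. If $\rho=0$, use a special label for $p_0$ with $\varphi=0$. Otherwise write
$$q-p_0=x-y,\qquad x=q-p_0^{(s)},\qquad y=p_0-p_0^{(s)} .$$
The vector $y$ is determined by $p_0$, and $x$ has at most $2s$ nonzeros. By (4), both have norm at most $2\rho$.

Let $T=2s/\varepsilon^2$. For any $w$ we have $\|w-w^{(T)}\|_\infty\le\|w\|/\sqrt T$, so
$$|\langle x,w-w^{(T)}\rangle|\le\varepsilon\|x\|\|w\|.$$
Put $W=\{w^{(T)}:w\in P-P\}$ and apply Lemma 8 to its supports. Run Lemma 6 on every block of $x$, and merge the results by Lemma 3. We obtain a code $\hat x=\xi a$ of $x$ for $W$, where $a$ is a listed unit vector and $|\xi|=O(\rho)$. Thus, for all $w\in P-P$,
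$$\langle q-p_0,w\rangle=\xi\langle a,w^{(T)}\rangle-\langle y,w\rangle\pm O(\varepsilon)\rho\|w\|.$$

Round $\xi/\rho$ and $\|y\|/\rho$ to multiples of $\varepsilon$, and call the results $\alpha$ and $\gamma$. The label is $c=(p_0,a,\alpha,\gamma)$, with $p_c=p_0$ and
$$\varphi_c(w)=\alpha\langle a,w^{(T)}\rangle-\gamma\langle y/\|y\|,w\rangle .$$
The last term is omitted if $y=0$. This proves Part 2.

**Running time.** Distributing the query among $B$ blocks takes $O(s+B)$ time. Subtracting a stored sparse vector takes time linear in the two supports, using a table that locates each coordinate in the stored one.

In Part 1 we have $B=O(s/\ell)$, so Lemmas 7 and 4 take $O(s+B\ell)=O(s)$ time. In Part 2 we have $B=O(s/(\varepsilon^2\ell))=O(s/\ell^{1/3})$, so Lemmas 6 and 3 take $O(s+B\log^2\ell)=O(s)$ time. ∎

We built $d^{O(1)}2^{O(\kappa)}$ tables for each value of $s$, and $s\le2\max(d,\log n)$. The total preprocessing time and storage are therefore $(nd)^{O(\varepsilon^{-4})}$. With ties broken by a fixed rule, the label does not depend on the order in which the entries of $q$ are listed.

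## 3. APPLICATIONS

### 3.1. Approximate nearest neighbor searching

*Proof of Theorem 1.* Compute $c$ and $\rho$. For $p\in P$, put $w=p-p_c$ and
$$\Delta_p^2=\rho^2+\|w\|^2-2\rho\,\varphi_c(w).$$
Part 1 of the Label Lemma shows that
$$\rho+\|w\|=O(\|q-p\|).\tag{5}$$
Part 2 then gives $\Delta_p^2=(1\pm O(\varepsilon))\|q-p\|^2$.

For a fixed label, the numbers $\Delta_p^2-\rho^2$ are affine functions of $\rho$. Their order changes at no more than $n^2$ values of $\rho$. Tabulate these breakpoints, together with the sorted array for each interval between them. One binary search locates the right array, and its first entry is a $(1+O(\varepsilon))$-ANN. Rescaling $\varepsilon$ completes the proof. ∎

The array answers other questions at no extra cost. Its last entry is an approximate farthest neighbor, and its $j$th entry approximates the $j$th smallest distance. A further binary search counts the points in a ball of any radius about $q$, up to a factor $1\pm O(\varepsilon)$ in the radius. Applied to indicator vectors, Theorem 1 also searches sets under symmetric difference, in time $O(|q|+\log n)$.

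### 3.2. Fast terminal embeddings

We use the lifting formula of [15, 16]. The new point is that the vector it requires can be tabulated by label.

*Proof of Theorem 2.* Let $U=U(P-P)$, so $|U|\le n^2$. For $j=1,\dots,\varepsilon^{-2}$, assign tolerance $\varepsilon\sqrt j$ to each of the at most $n^{4j}$ sums of $2j$ elements of $U$. Lemma 1 gives a matrix $\Psi$ with $O(\varepsilon^{-2}\log n)$ rows that meets all these tolerances. In particular, $\|\Psi w\|^2=(1\pm\varepsilon)\|w\|^2$ on $P-P$. We claim that
$$\|\Psi v\|\ge\|v\|-3\varepsilon\qquad(v\in\operatorname{conv}U).\tag{6}$$

We may assume $\tau=\|v\|\ge\varepsilon$. Let $j=\lfloor\tau^{-2}\rfloor$. Following Maurey's sampling argument, let $u$ and $u'$ be independent averages of $j$ samples from a distribution on $U$ with mean $v$. Then $\mathbb E\|u\|^2\le\tau^2+1/j\le3\tau^2$. Applying the tolerances to $u\pm u'$ gives
$$|\langle\Psi u,\Psi u'\rangle-\langle u,u'\rangle|\le\tfrac12\varepsilon\sqrt j\,(\|u\|^2+\|u'\|^2).$$
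Taking expectations, $|\|\Psi v\|^2-\tau^2|\le3\varepsilon\tau$. This proves (6).

For every unit vector $x$, the minimax theorem now gives
$$\min_{\|y\|\le1}\ \max_{v\in\operatorname{conv}U}\bigl(\langle x,v\rangle-\langle y,\Psi v\rangle\bigr)=\max_{v\in\operatorname{conv}U}\bigl(\langle x,v\rangle-\|\Psi v\|\bigr)\le3\varepsilon .$$
Suppose the label $c$ is produced by some query with $\rho>0$, and take $x=(q-p_c)/\rho$. By the Label Lemma, the convex, $2$-Lipschitz function
$$y\mapsto\max_{0\ne w\in P-P}\frac{|\langle y,\Psi w\rangle-\varphi_c(w)|}{\|w\|}$$
has minimum $O(\varepsilon)$ on the unit ball. For every label, tabulate a point $y_c$ of the ball that minimizes this function to within $\varepsilon$. Projected subgradient descent finds one in $O(\varepsilon^{-2})$ steps. Define
$$f(q)=\Bigl(\Psi p_c+\rho\,y_c,\ \ \rho\sqrt{1-\|y_c\|^2}\Bigr).$$
Once the label is known, this takes $O(k)$ time.

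If the query is a point $p\in P$, then $p_c=p$ and $\rho=0$, so $f(p)=(\Psi p,0)$. For arbitrary $q$, with $w=p-p_c$, it follows that
$$\|f(q)-f(p)\|^2=\rho^2+\|\Psi w\|^2-2\rho\langle y_c,\Psi w\rangle=\|q-p\|^2\pm O(\varepsilon)(\|w\|^2+\rho\|w\|).$$
Apply (5) and rescale $\varepsilon$. ∎

## 4. BEYOND INPUT SPARSITY

The tables used here are far too large for practice, and the main remaining question is storage. The exponent $\varepsilon^{-4}$ comes from Lemma 6. There, $\varepsilon^{-2}$ selected supports can each cause collisions, while the total loss must stay below an $\varepsilon^2$ fraction of the weight. We do not know whether the exponent $\varepsilon^{-2}$ of the FJLT structure is compatible with the query time of Theorem 1.

Our structure is also static, since its partitions and fingerprints are fitted to the database. It would be interesting to support insertions without rebuilding it.
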